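# A SHORT REGRET PROOF FOR LANGEVIN THOMPSON SAMPLING WITH CONTINUOUS CONTROLS, AND WHY ONE CHAIN IS NOT ENOUGH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thompson Sampling with Langevin Monte Carlo lets a reinforcement learning agent explore by adding noise to its gradient steps. The PETS paper claims regret $\widetilde O(d^{3/2}H^{3/2}\sqrt T)$ for this method in linear MDPs with continuous controls. It states the bound for one Markov chain with constant probability, and for the maximum of several chains with any prescribed probability. We give a short, self-contained proof of the second statement, using logarithmically many chains. The first statement cannot be proved in its intended sense. We construct a two-step MDP on which, with probability tending to one, the regularity hypotheses hold throughout the run and the bound fails. If the hypotheses are instead required almost surely, the first statement is true, but only because all actions are then equivalent.

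## 1 INTRODUCTION

A reinforcement learning agent must try actions whose value it does not yet know. Thompson Sampling (Thompson, 1933) does so by acting greedily on a random estimate of those values. Ishfaq et al. (2024) draw the estimate by Langevin Monte Carlo (LMC). The PETS paper (Anonymous, n.d.) carries their analysis to continuous controls, where gradient ascent approximates the greedy action.

The main theorem of PETS is its Theorem 3.1. Its formal version, Theorem C.10, uses one chain and has constant success probability. Theorem C.11 raises the probability to any prescribed level by taking a maximum over $n$ chains. Throughout, labels beginning with C refer to PETS.

The original proof imports an explicit law for the Langevin iterates across all episodes, lemmas on concentration and optimism, and a four-term regret decomposition. It also has a gap. Lemma C.9 asserts that optimism *holds* with probability at least $1/(2\sqrt{2e\pi})$, and the bound on term (iv) uses this number as the probability that optimism *fails*. We show that the gap cannot be closed with one chain. With several chains, much of the machinery is unnecessary.

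### 1.1 Contributions

- We prove Theorem C.11 with the claimed rate, at every confidence level, and with the original regularization, learning rate and update number (Theorem A.6). We cite only four general-purpose inequalities.
- We prove the one-chain Theorem C.10 when its regularity hypothesis is assumed almost surely. This reading is degenerate, since it forces zero regret (Proposition B.1).
- We do not prove Theorem C.10 when regularity is a condition on the realized run, because it is then false (Theorem B.2). The same example shows that the number of chains must grow at least like $\log d$.

## 2 PRELIMINARIES

**Linear MDPs** There are $K$ episodes of $H$ steps, and $T=KH$. A known feature map satisfies $\|\phi(x,a)\|\le1$. Rewards and transitions are
$$r_h=\phi^\top\theta_h\in[0,1],\qquad \mathbb P_h(\cdot\mid x,a)=\phi(x,a)^\top\nu_h(\cdot),$$
where $\nu_h$ is an $\mathbb R^d$-valued measure (Jin et al., 2020). We use the standard normalization $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\nu_h\|\le\sqrt d$ for $0\le f\le1$, and make the usual measurability assumptions.

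Episode $k$ begins at an arbitrary state $x_1^k$, after which the agent computes a policy $\pi^k$. Let $\pi^*$ be an optimal policy, with value functions $V_h^*$ and $Q_h^*$. Then
$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(x_1^k).$$
We write $\phi_h^k=\phi(x_h^k,a_h^k)$, $\|v\|_\Lambda^2=v^\top\Lambda v$, and $[s]_b$ for $s$ clipped to $[0,b]$.

**Regularity** A function $f$ on the convex action set $\mathcal A$ is *$(L,\mu)$-regular* if its gradient is $L$-Lipschitz and it satisfies the Polyak-Łojasiewicz inequality
$$\tfrac12\|\nabla f(a)\|^2\ge\mu\,\big(\sup f-f(a)\big)\quad\text{for all }a. \tag{1}$$
Here $0<\mu\le L$. PETS prints the right side with the opposite sign, but its proof uses (1).

**Standard inequalities** We use the following results.

- **(T1)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $\phi_\tau\in\mathbb R^d$ be predictable and let $\Lambda_k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$. Let $z_\tau$ be martingale differences, each conditionally confined to an interval of length $H$. With probability at least $1-\delta'$, for all $k$,
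$$\Big\|\sum_{\tau<k}\phi_\tau z_\tau\Big\|_{\Lambda_k^{-1}}^2\le\frac{H^2}2\log\frac{\sqrt{\det\Lambda_k}}{\delta'}.$$
- **(T2)** (Azuma-Hoeffding.) A sum of martingale differences, conditionally confined to intervals of fixed lengths $c_j$, exceeds $t>0$ with probability at most $\exp(-2t^2/\sum_jc_j^2)$.
- **(T3)** If $g\sim\mathcal N(0,I_d)$ and $t>0$, then $\Pr(\|g\|>\sqrt d+t)\le e^{-t^2/2}$.
- **(T4)** A ball of radius $r$ in $\mathbb R^d$ has an $\varepsilon$-net with at most $(1+2r/\varepsilon)^d$ points.

## 3 METHOD

### 3.1 Value Iteration with Langevin Chains

Algorithm 1 with $n=1$ is Algorithm 3 of PETS. With general $n$ it is the algorithm of Theorem C.11. We write $\sigma=\beta^{-1/2}$, where $\beta$ is the inverse temperature.

**Algorithm 1.** Set $w_{h,i}^0=0$ for $h\in[H]$ and $i\in[n]$. In episode $k$, receive $x_1^k$, set $\hat V_{H+1}^k=0$, and do the following for $h=H,\dots,1$.

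1. Form $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$ and
$$\mathcal L(w)=\sum_{\tau<k}\big(r_h(x_h^\tau,a_h^\tau)+\hat V_{h+1}^k(x_{h+1}^\tau)-w^\top\phi_h^\tau\big)^2+\|w\|^2.$$
2. For each $i$, obtain $w_{h,i}^k$ from $w_{h,i}^{k-1}$ by $J$ updates $w\leftarrow w-\eta\nabla\mathcal L(w)+\sigma\sqrt{2\eta}\,g$, each with a fresh $g\sim\mathcal N(0,I)$.
3. Set $Q_{h,i}^k=[\phi^\top w_{h,i}^k]_{H-h+1}$ and $Q_h^k=\max_iQ_{h,i}^k$.
4. Run $t^*$ gradient ascent steps on each $Q_{h,i}^k(x,\cdot)$, and let $\pi_h^k(x)$ be the best endpoint. Set $\hat V_h^k(x)=Q_h^k(x,\pi_h^k(x))$.

Then play $\pi^k$ for one episode.

As in PETS, with $\kappa$ the condition number of $\Lambda_h^k$, we always take
$$\eta=\frac1{4\lambda_{\max}(\Lambda_h^k)},\qquad J=\lceil2\kappa\log(4HKd)\rceil. \tag{2}$$
Theorems C.10 and C.11 print $1/\beta=\widetilde O(H\sqrt d)$. The proof in PETS, like Ishfaq et al. (2024), uses $\sigma=\widetilde O(H\sqrt d)$, and so do we. Our counterexample covers both scalings.

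### 3.2 Regret with Parallel Chains

We state the results informally here. The appendices give precise statements and complete proofs.

**Theorem 3.1.** *Let $\delta\in(0,1)$. For suitable $n=O(\log(dT/\delta))$ and $\sigma=\widetilde O(H\sqrt d)$, the following holds outside an event of probability $\delta$. If the sampled action-value functions are regular, then*
$$\operatorname{Regret}(K)=\widetilde O\big(d^{3/2}H^{3/2}\sqrt T\big).$$

Three choices keep the proof short.

1. We condition on the start of each block of Langevin updates. The warm start is then a deterministic error of size at most $1$, and no law across episodes is needed.
2. One inequality, (3) below, controls the size of the regression estimate, the discretization error and the effect of inexact maximization on the regression.
3. We never prove optimism at all state-action pairs. By Fubini's theorem, the pairs where it fails have small mass under $\pi^*$, and this suffices.

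### 3.3 Failure with One Chain

**Theorem 3.2.** *Let $1\le\sigma\le d$ and $1\le n\le\frac1{20}\log d$. There is a linear MDP with $H=2$ on which, for $K=d^{20}$ and with probability tending to one as $d\to\infty$, all sampled functions are regular and $\operatorname{Regret}(K)\ge d^2\sqrt K$.*

The cause is clipping. Suppose an action leads to one of many states, each with the largest possible reward. Clipping removes the upward noise at these states and keeps the downward noise. Averaging over the states then suppresses the fluctuations and leaves the bias. The action looks bad in every episode, so the agent never collects the data that would correct it.

## 4 RELATED WORK

**Least-squares value iteration.** Jin et al. (2020) obtain the same rate using explicit bonuses. Our proof follows their template of self-normalized concentration, a net of value functions and the elliptical potential argument of Abbasi-Yadkori et al. (2011). Our regret decomposition is a two-term form of the one in Cai et al. (2020). Zanette et al. (2020) warn that clipping may reduce the probability of optimism, and design their algorithm to avoid it. Theorem B.2 turns that warning into a lower bound. We know of no earlier counterexample.

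**Langevin Thompson Sampling.** The Gaussian computation for LMC on a quadratic loss appears in Xu et al. (2022) and Ishfaq et al. (2024). We need only its one-block case. Theorem B.2 also contradicts the one-chain Theorem 4.2 of Ishfaq et al. (2024) for constant $\beta$ with $1\le\beta^{-1/2}\le d$.

**Multiple samples.** Ishfaq et al. (2021) take a maximum of $\widetilde O(d)$ perturbed estimates, and Ishfaq et al. (2024, Remark 4.3) adapt this device to LMC. Hsu et al. (2024) observe that the latter paper does not establish optimism at all state-action pairs. They supply it with a further covering argument and $\widetilde O(d)$ chains. Kuang et al. (2023) already use logarithmically many Langevin samples, so neither the rate nor the order of $n$ in Theorem A.6 is new. Cassel et al. (2024) require optimism of an ensemble only along the optimal policy. Kitamura et al. (2026) simplify a linear bandit analysis through optimism in expectation. Lemma A.5 is in the spirit of these last two works.

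## 5 CONCLUSION

The rate claimed in PETS holds for the maximum of logarithmically many chains, and it has a short proof. With one chain and the stated parameters, the claim is either degenerate or false, depending on how its hypothesis is read. Our counterexample uses regularization $\lambda=1$, a constant temperature and a prescribed sequence of initial states. It does not address other tunings or the experiments in PETS.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

Anonymous. Practical ϵ-exploring Thompson sampling for reinforcement learning with continuous controls. Manuscript under review, n.d.

Q. Cai, Z. Yang, C. Jin, and Z. Wang. Provably efficient exploration in policy optimization. In *ICML*, 2020.

A. Cassel, H. Luo, A. Rosenberg, and D. Sotnikov. Near-optimal regret in linear MDPs with aggregate bandit feedback. arXiv:2405.07637, 2024.

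H.-L. Hsu, W. Wang, M. Pajic, and P. Xu. Randomized exploration in cooperative multi-agent reinforcement learning. In *NeurIPS*, 2024. arXiv:2404.10728.

H. Ishfaq, Q. Cui, V. Nguyen, A. Ayoub, Z. Yang, Z. Wang, D. Precup, and L. F. Yang. Randomized exploration for reinforcement learning with general value function approximation. In *ICML*, 2021. arXiv:2106.07841.

H. Ishfaq, Q. Lan, P. Xu, A. R. Mahmood, D. Precup, A. Anandkumar, and K. Azizzadenesheli. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. In *ICLR*, 2024. arXiv:2305.18246.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. In *COLT*, 2020.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *ECML PKDD*, 2016.

T. Kitamura, S. Liu, and C. Szepesvári. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.

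N. L. Kuang, M. Yin, M. Wang, Y.-X. Wang, and Y.-A. Ma. Posterior sampling with delayed feedback for reinforcement learning with linear function approximation. arXiv:2310.18919, 2023.

W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294, 1933.

P. Xu, H. Zheng, E. Mazumdar, K. Azizzadenesheli, and A. Anandkumar. Langevin Monte Carlo for contextual bandits. In *ICML*, 2022.

A. Zanette, D. Brandfonbrener, E. Brunskill, M. Pirotta, and A. Lazaric. Frequentist regret bounds for randomized least-squares value iteration. In *AISTATS*, 2020. arXiv:1911.00567.

## A REGRET ANALYSIS

Fix $\delta\in(0,1)$ and set
$$\iota=\log\frac{8dT}{\delta}>2,\qquad n=\lceil7\iota\rceil,\qquad\sigma=12H\sqrt d\,\iota,\qquad R=3\sigma\sqrt{d\iota},\qquad\varepsilon=\frac H{\sqrt K}.$$
The action optimizer enters only through the event
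$$\mathcal O=\Big\{\sup_aQ_h^k(x,a)-\hat V_h^k(x)\le\varepsilon\ \text{ for all }k,h,x\Big\}.$$
Exact maximization makes $\mathcal O$ certain. For gradient ascent we use the classical argument presented by Karimi et al. (2016).

**Proposition A.1.** *Suppose every $Q_{h,i}^k(x,\cdot)$ is $(L,\mu)$-regular. Run $t^*\ge\frac L{2\mu}\log K$ ascent steps of size $1/L$, with iterates in $\mathcal A$ as PETS implicitly assumes. Then $\mathcal O$ holds.*

*Proof.* By smoothness, a step increases $f$ by at least $\|\nabla f\|^2/(2L)$. By (1), the gap to $\sup f$ is therefore multiplied by at most $1-\mu/L$. The initial gap is at most $H$, and $He^{-t^*\mu/L}\le\varepsilon$. ∎

Our $\varepsilon$ is smaller than the tolerance in Proposition C.3 by a factor $d^{3/2}$, which costs $O((L/\mu)\log d)$ further steps. PETS puts no upper limit on $t^*$.

When $(k,h)$ is fixed we drop these indices. Let $\mathcal F_h^k$ be the history just before the Langevin updates for $(k,h)$. It determines $x_1^k$, $\Lambda$, $\hat V_{h+1}^k$ and the warm starts $w_i^-=w_{h,i}^{k-1}$.

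Let $\Phi$ have rows $(\phi_h^\tau)^\top$ for $\tau<k$, and let $y\in[0,H]^{k-1}$ list the regression targets. The minimizer of $\mathcal L$ is $\hat w=\Lambda^{-1}\Phi^\top y$. Since $\Lambda=I+\Phi^\top\Phi$, we have $I\preceq\Lambda\preceq KI$ and $\Phi\Lambda^{-1}\Phi^\top\preceq I$. Hence
$$\|\Phi^\top z\|_{\Lambda^{-1}}\le\sqrt K\,\|z\|_\infty\quad\text{for every }z. \tag{3}$$

**Proposition A.2.** *For any $\sigma>0$ and any past actions, $w_i=m_i+\xi_i$, where $m_i$ is $\mathcal F_h^k$-measurable and the $\xi_i$ are independent $\mathcal N(0,\Sigma)$ vectors given $\mathcal F_h^k$. Moreover,*
$$\|m_i-\hat w\|\le\frac{\|w_i^--\hat w\|}{4HKd},\qquad\frac{\sigma^2}4\Lambda^{-1}\preceq\Sigma\preceq\sigma^2\Lambda^{-1}.$$

*Proof.* Put $A=I-2\eta\Lambda$. By (2), its eigenvalues lie in $[\frac12,1-\frac1{2\kappa}]$, and $\|A^J\|\le1/(4HKd)$. Since $\nabla\mathcal L(w)=2\Lambda(w-\hat w)$, an update maps $w-\hat w$ to $A(w-\hat w)+\sigma\sqrt{2\eta}\,g$. Thus $m_i=\hat w+A^J(w_i^--\hat w)$ and
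$$\Sigma=2\eta\sigma^2\sum_{j=0}^{J-1}A^{2j}=\sigma^2(I-A^{2J})(I+A)^{-1}\Lambda^{-1}.$$
The factors commute, and $(I-A^{2J})(I+A)^{-1}$ has eigenvalues in $[\frac14,1]$. ∎

**Definition A.3** (Prediction error). Let $w^*=\theta_h+\int\hat V_{h+1}^k\,d\nu_h$. This vector is $\mathcal F_h^k$-measurable and satisfies
$$\|w^*\|\le H\sqrt d,\qquad\phi^\top w^*=r_h+\mathbb P_h\hat V_{h+1}^k\in[0,H-h+1].$$
The prediction error is $l_h^k=\phi^\top w^*-Q_h^k$. Let $G_h^k\in\mathcal F_h^k$ be the event that $\|m_i-w^*\|_\Lambda\le\sigma/2$ for all $i$.

**Lemma A.4** (Error bound). *Suppose $R\le H\sqrt K$. There is an event $\mathcal E$ of probability at least $1-\delta/2$ such that on $\mathcal E\cap\mathcal O$ every $G_h^k$ holds and*
$$-l_h^k(x,a)\le2R\,\|\phi(x,a)\|_{(\Lambda_h^k)^{-1}}\quad\text{for all }k,h,x,a. \tag{4}$$

*Proof.* By (T4), the ball of radius $3H\sqrt K$ has an $\varepsilon$-net of size at most $(1+6K)^d\le e^{d\iota}$. Let $\mathcal V_h$ consist of the at most $e^{nd\iota}$ functions
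$$x\mapsto\sup_a\max_i\,[\phi(x,a)^\top v_i]_{H-h},\qquad v_1,\dots,v_n\text{ in the net}.$$
For a function $V$, put $z_\tau(V)=V(x_{h+1}^\tau)-\mathbb P_hV(x_h^\tau,a_h^\tau)$. Let $\mathcal E$ be the event that, for all $k,h,i$ and $V\in\mathcal V_h$,
$$\|\xi_i\|_\Lambda\le R,\qquad\|\Phi^\top z(V)\|_{\Lambda^{-1}}\le3H\sqrt d\,\iota.$$
By (T3) with $t=2\sqrt\iota$, the first condition fails with probability at most $nTe^{-2\iota}\le\delta/4$, since $n\le2e^\iota$. For the second, apply (T1) with $\delta'=e^{-(nd+1)\iota}$ and $\det\Lambda\le e^{d\iota}$. The resulting bound on the squared norm is $\frac{H^2}2(\frac d2+nd+1)\iota\le9H^2d\iota^2$. The total failure probability of the second condition is at most $He^{-\iota}\le\delta/8$.

Work on $\mathcal E\cap\mathcal O$. By (3), $\|\hat w\|\le\|\hat w\|_\Lambda\le H\sqrt K$. If $\|w_i^-\|\le3H\sqrt K$, then Proposition A.2 gives
$$\|m_i-\hat w\|_\Lambda\le\sqrt K\cdot\frac{4H\sqrt K}{4HKd}\le1,\qquad\|w_i\|\le H\sqrt K+1+R\le3H\sqrt K.$$
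By induction on $k$, both bounds always hold.

Consequently $\hat V_{h+1}^k$ is uniformly within $2\varepsilon$ of some $V\in\mathcal V_h$: one $\varepsilon$ comes from the net and one from $\mathcal O$. By (3), replacing $V$ by $\hat V_{h+1}^k$ changes $\|\Phi^\top z(V)\|_{\Lambda^{-1}}$ by at most $4\varepsilon\sqrt K=4H$. Since
$$\hat w-w^*=\Lambda^{-1}\big(\Phi^\top z(\hat V_{h+1}^k)-w^*\big),$$
we obtain
$$\|m_i-w^*\|_\Lambda\le1+3H\sqrt d\,\iota+4H+H\sqrt d\le\sigma/2.$$
This is $G_h^k$. Finally, clipping cannot increase the distance to $\phi^\top w^*\in[0,H-h+1]$. Therefore
$$-l_h^k\le\max_i|\phi^\top(w_i-w^*)|\le(\sigma/2+R)\|\phi\|_{\Lambda^{-1}},$$
which gives (4). ∎

**Lemma A.5** (Optimism on average). *Let $q_h^k$ be the law of $(x_h,a_h)$ when $\pi^*$ is run from $x_1^k$. With probability at least $1-\delta/8$,*
$$Z:=\sum_{k,h}\mathbf 1_{G_h^k}\;q_h^k\big(\{l_h^k>0\}\big)\le1.$$

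*Proof.* Condition on $\mathcal F_h^k$, suppose $G_h^k$ holds, and fix $(x,a)$. Put $s=\frac\sigma2\|\phi(x,a)\|_{\Lambda^{-1}}$. The $n$ variables $\phi(x,a)^\top(w_i-w^*)$ are independent Gaussians with mean at least $-s$ and standard deviation at least $s$. Each is nonnegative with probability at least $\Pr(\mathcal N(0,1)\ge1)>1/7$.

If any of them is nonnegative, then $l_h^k(x,a)\le0$, because $\phi^\top w^*$ lies in the clipping range. So $l_h^k(x,a)>0$ has conditional probability at most $(6/7)^n\le e^{-\iota}$. The measure $q_h^k$ is determined by $\mathcal F_h^k$, and Fubini's theorem gives $\mathbb EZ\le Te^{-\iota}\le\delta/8$. Apply Markov's inequality. ∎

The precise form of Theorem 3.1 follows.

**Theorem A.6.** *Run Algorithm 1 on any linear MDP, with the parameters above and any action optimizer. Outside an event of probability at most $\delta$, the event $\mathcal O$ implies*
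$$\operatorname{Regret}(K)\le160\,\iota^2\,d^{3/2}H^{3/2}\sqrt T.$$
*In particular, this applies under the hypotheses of Proposition A.1.*

*Proof.* Note that $R=36Hd\iota^{3/2}$. If $R>H\sqrt K$, then $\operatorname{Regret}(K)\le HK<R\sqrt K$, and we are done. Otherwise work on $\mathcal O\cap\mathcal E\cap\{Z\le1\}$.

The definitions of $l_h^k$ and $\mathcal O$ give
$$\begin{aligned}(V_h^*-\hat V_h^k)(x)&\le\varepsilon+\big(l_h^k+\mathbb P_h(V_{h+1}^*-\hat V_{h+1}^k)\big)(x,\pi_h^*(x)),\\(\hat V_h^k-V_h^{\pi^k})(x)&=\big(-l_h^k+\mathbb P_h(\hat V_{h+1}^k-V_{h+1}^{\pi^k})\big)(x,\pi_h^k(x)).\end{aligned}$$
Unroll both recursions and add them:
$$\operatorname{Regret}(K)\le T\varepsilon+\underbrace{\sum_{k,h}\mathbb E_{\pi^*}\big[l_h^k(x_h,a_h)\big]}_{\text{(i)}}+\underbrace{\sum_{k,h}\mathbb E_{\pi^k}\big[-l_h^k(x_h,a_h)\big]}_{\text{(ii)}}.$$
Each expectation is over a trajectory from $x_1^k$, with $l_h^k$ held fixed.

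**Term (i).** Since $l_h^k\le H$ and all $G_h^k$ hold, this term is at most $HZ\le H$.

**Term (ii).** Let $b_h^k=\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\in[0,1]$ and $Y_k=\sum_hb_h^k$. Let $\bar Y_k$ be the conditional mean of $Y_k$ just before $\pi^k$ is played. By (4), term (ii) is at most $2R\sum_k\bar Y_k$. By (T2), except with probability $e^{-\iota}\le\delta/8$,
$$\sum_k\bar Y_k\le\sum_kY_k+H\sqrt{K\iota/2}.$$
We have $\det\Lambda_h^{k+1}=(1+(b_h^k)^2)\det\Lambda_h^k$, and $s\le2\log(1+s)$ on $[0,1]$. Hence
$$\sum_k(b_h^k)^2\le2\log\det\Lambda_h^{K+1}\le2d\iota.$$
Cauchy-Schwarz gives $\sum_kY_k\le H\sqrt{2dK\iota}$.

Altogether,
$$\operatorname{Regret}(K)\le H^2\sqrt K+H+3\sqrt2\,RH\sqrt{dK\iota}\le160\,\iota^2d^{3/2}H^2\sqrt K.$$
Finally, $H^2\sqrt K=H^{3/2}\sqrt T$, and the excluded events have total probability less than $\delta$. ∎

## B ANALYSIS OF THE ONE-CHAIN STATEMENT

Theorem C.10 assumes regularity of a random function. This can be required almost surely, or only on the run under consideration. We treat the two readings in turn. In this appendix $n$ and $\sigma$ are no longer fixed as in Appendix A.

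**Proposition B.1.** *Fix $\sigma,\mu>0$. Suppose that, almost surely, $Q_{H,1}^1(x,\cdot)$ satisfies (1) for every $x$. Then $\phi(x,a)$ does not depend on $a$. Hence $\operatorname{Regret}(K)=0$, and Theorem C.10 holds under this reading.*

*Proof.* The vector $w_{H,1}^1$ has a positive density, so the hypothesis holds for Lebesgue-almost every weight $w$. Let $c=\nu_H(\mathcal S)$, where $\mathcal S$ is the state space, so that $\phi^\top c\equiv1$. By polar coordinates, for almost every unit vector $v$ the hypothesis holds at $w=c/2+tv$ for almost every $t\in(0,\frac12)$.

At such a weight no clipping occurs, and the function equals $\frac12+tf$ with $f=\phi(x,\cdot)^\top v$. Inequality (1) becomes
$$\tfrac t2\|\nabla f(a)\|^2\ge\mu\big(\sup f-f(a)\big).$$
Letting $t\to0$ shows that $f$ is constant. These vectors $v$ span $\mathbb R^d$. ∎

The precise form of Theorem 3.2 follows.

**Theorem B.2.** *Fix an integer $p\ge20$. Let $H=2$, $K=d^p$, $1\le\sigma\le d$ and $1\le n\le\frac1{20}\log d$. Put $\mu=d^{-7}K^{-2}/2$ and take any $L\ge\mu$. Run Algorithm 1 with exact maximization, or with at least $L/\mu$ ascent steps of size $1/L$, projected onto $\mathcal A$ and started anywhere.*

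*There are a linear MDP with $\mathcal A=[0,1]$ and a deterministic sequence of initial states such that, with probability $1-o(1)$ as $d\to\infty$:*

1. *every $Q_{h,i}^k(x,\cdot)$ is $(L,\mu)$-regular, and the optimizer finds an exact maximizer;*
2. *$\operatorname{Regret}(K)\ge K/d^8\ge d^2\sqrt K$.*

For these parameters the claimed bound is $d^{3/2}\sqrt K$ times a power of $\log d$, so it fails. Since $p$ is arbitrary, adding a term polynomial in $d$ would not restore it.

*Proof.* Take $d$ large, and put
$$N=\lceil\sigma^2d^{1/3}\rceil,\qquad\Delta=7^{-n}/8,\qquad\rho=d^{-7},\qquad u=d^{-1/6}\log d.$$
Then $\Delta\ge d^{-1/10}/8$, so $u=o(\Delta)$.

**The MDP.** The states are $1,\dots,d$ and $\star$, with features
$$\phi(j,a)=e_j,\qquad\phi(\star,a)=(1-\rho a)e_1+\rho a\,e_2.$$
The first coordinate of $\nu_h$ is the point mass at state $1$. Every other coordinate is the uniform law on $\{2,\dots,d\}$. The rewards are given by $\theta_1=0$ and $\theta_2=(1-\Delta,1,\dots,1)$. The normalization of Section 2 holds, and
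$$Q_1^*(\star,a)=1-\Delta+\rho\Delta a.$$
The initial state is $1$ for $N$ episodes, then $2$ for $N$ episodes, and $\star$ thereafter.

We analyze the process in which the action at $\star$ is forced to be $0$. We will show that, with probability $1-o(1)$, the optimizer selects $0$ at every visit to $\star$ anyway. On that event, the forced and true processes coincide when driven by the same randomness.

In the forced process every observed feature is a basis vector, so $\Lambda$ and $\Sigma$ are diagonal. By Proposition A.2, the coordinates $w_i(j)$ are independent Gaussians given $\mathcal F_h^k$. Their standard deviations lie between $\frac12\sigma\Lambda_{jj}^{-1/2}$ and $\sigma\Lambda_{jj}^{-1/2}$. All regression targets lie in $[0,1]$, so $\hat w\in[0,1]^d$.

**Two likely events.** For $j\ge2$, let $N_j$ count the visits to state $j$ at step 2. These all occur in episodes $N+1,\dots,2N$. With $b=\lfloor\sigma^2\rfloor+1\ge2$,
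$$\Pr(N_j\ge b)\le\Big(\frac{eN}{b(d-1)}\Big)^b=O(d^{-4/3}).$$
Thus, with probability $1-o(1)$,
$$N_j\le\sigma^2\quad\text{for all }j\ge2. \tag{5}$$
Except with probability $4ndKe^{-(\log d)^2/2}=o(1)$, Gaussian tails also give
$$|\xi_i(j)|\le\sigma\Lambda_{jj}^{-1/2}\log d\quad\text{for all }k,h,i,j. \tag{6}$$
Under (6), Proposition A.2 and induction on $k$ yield
$$\|m_i-\hat w\|\le1/d,\qquad\|w_i\|_\infty\le d^2/2. \tag{7}$$
Indeed, the second bound for the previous episode gives $\|m_i-\hat w\|\le d^3/(8Kd)\le1/d$. Then $\|w_i\|_\infty\le1+1/d+d\log d\le d^2/2$.

**The first coordinate is accurate.** Let $k>2N$ and assume (6). At both steps $\Lambda_{11}>N$, so $|w_i(1)-\hat w(1)|\le1/d+u$.

At step 2, $\hat w(1)=(1-\Lambda_{11}^{-1})(1-\Delta)$. Hence each $w_i(1)$, and therefore $\hat V_2^k(1)$, is within $2u$ of $1-\Delta$. At step 1, $\hat w(1)=(1-\Lambda_{11}^{-1})\hat V_2^k(1)$. It follows that
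$$|w_{h,i}^k(1)-(1-\Delta)|\le4u\quad\text{for }h=1,2. \tag{8}$$

**The second coordinate is too small.** Let $k>2N$ and condition on $\mathcal F_2^k$. Suppose that (5) holds, and that the first bound of (7) holds at $(k,2)$. Both conditions are determined by $\mathcal F_2^k$.

For $j\ge2$, the variable $w_{2,i}^k(j)$ has mean at most $1+1/d$. Its standard deviation is at least $\sigma/(2\sqrt{N_j+1})\ge1/\sqrt8$. It is therefore at most $3/4$ with probability at least $1/7$. The variables
$$\hat V_2^k(j)=\max_i\,[w_{2,i}^k(j)]_1,\qquad j\ge2,$$
are thus independent, lie in $[0,1]$, and have means at most $1-7^{-n}/4=1-2\Delta$.

At step 1,
$$\hat w(2)=\sum_{j\ge2}\frac{N_j}{N+1}\hat V_2^k(j),\qquad\sum_{j\ge2}\Big(\frac{N_j}{N+1}\Big)^2\le\frac{\sigma^2}N\le d^{-1/3}.$$
By (T2), $\hat w(2)>1-2\Delta+u$ has conditional probability at most $e^{-2(\log d)^2}$. Take a union bound over $k$, and use (6)–(8) with $\Lambda_{22}=N+1$. With probability $1-o(1)$,
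$$w_{1,i}^k(2)\le1-2\Delta+3u<w_{1,i}^k(1)\quad\text{for all }k>2N\text{ and all }i. \tag{9}$$

**Regularity.** At states $1,\dots,d$ the sampled functions are constant in $a$, hence regular. At $\star$,
$$Q_{h,i}^k(\star,a)=[w_i(1)+sa]_{3-h},\qquad s=\rho\big(w_i(2)-w_i(1)\big),$$
and $|s|\le d^{-5}$ by (7). This function is constant or unclipped on all of $[0,1]$, unless $w_i(1)$ is within $d^{-5}$ of $0$ or $3-h$.

For $k>2N$, (8) rules out that exception. For every $k$, the conditional density of $w_i(1)$ is at most $\sqrt k/\sigma$. When $k\le2N$ this is at most $d$, and there are at most $d^3$ such triples $(k,h,i)$. So the exception ever occurs with probability at most $4/d$.

The density bound remains valid after conditioning also on $w_i(2)$. Hence $|w_i(2)-w_i(1)|\ge K^{-2}$ for all $(k,h,i)$, except with probability at most $4n/\sqrt K$.

With probability $1-o(1)$, every sampled function is therefore constant, or affine with slope $|s|\ge2\mu$. In the affine case the gradient is constant, and
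$$\tfrac12s^2\ge\mu|s|\ge\mu\big(\sup f-f(a)\big).$$
Each projected step moves at least $2\mu/L$ toward the maximizing endpoint until it arrives. This proves the first assertion for the forced process.

**The regret.** By (8) and (9), every $Q_{1,i}^k(\star,\cdot)$ with $k>2N$ is strictly decreasing. The optimizer therefore selects $a=0$, and the forced and true processes coincide. Each of these episodes has regret $\rho\Delta$, so
$$\operatorname{Regret}(K)=(K-2N)\rho\Delta\ge K/d^8.\qquad∎$$
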